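# Stochastic approximations of driven integrators: step sizes and the critical regularity of a Lyapunov function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lyapunov conditions for almost sure boundedness of a stochastic approximation usually require a bounded Hessian. We study how far this can be relaxed for a family of smooth systems on $\mathbb R^5$, under martingale noise with bounded conditional variance. With predictable step sizes, it cannot be relaxed. With deterministic step sizes, it is sufficient that the Hessian of the family's natural Lyapunov function be locally in $L^2$, and necessary that it be locally in weak $L^2$. This yields a smooth, globally Lipschitz, globally asymptotically stable system whose approximations converge almost surely for every deterministic Robbins–Monro step size sequence. Under Gaussian noise, they diverge with probability at least $0.99$ when one such (nonmonotone) sequence is multiplied by suitable predictable factors that tend uniformly to one.

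*Keywords:* Stochastic approximation, differential inclusions, Lyapunov methods, random step sizes, Krylov estimates.

## 1. INTRODUCTION

This work concerns the regularity that a Lyapunov function needs in order to keep a stochastic approximation bounded. Teel et al. (2025, Theorem 1) prove almost sure boundedness from a function that has bounded sublevel sets, does not increase along the mean dynamics, dominates the second moment of the update, and has a globally Lipschitz gradient. Their step sizes are deterministic, but their proof applies equally to predictable ones, that is, step sizes computed from past iterates.

We show that the two kinds of step sizes require different regularity. For systems in which two harmonic oscillators drive an integrator, and noise with bounded conditional variance, we prove that 1) with predictable step sizes the Lipschitz gradient is necessary, and 2) with deterministic step sizes the critical integrability exponent of the Hessian is $2$. We then construct a globally asymptotically stable system that tolerates all deterministic Robbins–Monro step sizes but not all predictable ones. It follows that the theorem of Teel et al. has no converse, and that no other class of Lyapunov functions characterizes boundedness for inclusions under deterministic step sizes.

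Boundedness proofs based on the lemma of Robbins and Siegmund (1971) include those of Vidyasagar (2023), with a bounded Hessian, and Paul et al. (2026), for biased recursions. Kamal (2012) combines a bounded Hessian with predictable step sizes, which he uses to stabilize the iterates. Nguyen et al. (2026) trade moments of the noise against decay of the step sizes. Limit sets of bounded sample paths are described by Benaïm et al. (2005) and Goebel and Teel (2026). We know of no earlier example separating boundedness for all deterministic step sizes from boundedness for all predictable ones.

Our sufficient condition rests on a discrete, scalar counterpart of the parabolic estimate of Krylov (1980, Chapter 2). A discretized estimate for processes driven by Brownian increments is due to Zhang (2019). The version here needs only conditional second moments. Its proof tracks the mean distance between two independent copies of a process, a device taken from the "spread" argument of Paterson et al. (2009). Our necessary condition delays a random walk at selected sites, an idea related to Gurel-Gurevich et al. (2014). Smooth systems with irregular first integrals, built over Liouville rotations, go back at least to Furstenberg (1961).

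Three restrictions should be noted. The $L^2$ condition is proved for the stated family and its damped variants, not for general inclusions. The case of a Hessian in weak $L^2$ but not in $L^2$ is left open. The step sizes that produce divergence are not monotone.

## 2. A STOCHASTIC DIFFERENCE INCLUSION WITH TWO KINDS OF STEP SIZES

Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ satisfy the *basic conditions*: it has a closed graph, is locally bounded, and has nonempty convex values. A *stochastic approximation* of $F$ is a sequence with deterministic $x_0$ and
$$x_{k+1}-x_k=h_{k+1}(f_k+y_{k+1}),\qquad f_k\in F(x_k).\tag{1}$$
Here $x_k$, $f_k$, $y_k$ and $h_{k+1}>0$ are $\mathcal F_k$-measurable for some filtration. We require that, for some constant $\sigma$ and almost surely,
$$\mathbb E[y_{k+1}|\mathcal F_k]=0,\quad \mathbb E[|y_{k+1}|^2|\mathcal F_k]\le\sigma^2,\quad \sum h_k=\infty,\quad\sum h_k^2<\infty.\tag{2}$$

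Call $F$ *P-stable* if all of its stochastic approximations are almost surely bounded. Call it *D-stable* if all of those with deterministic step sizes are. Throughout, $C$ denotes a constant that may change from line to line, and $\Delta a_k:=a_{k+1}-a_k$.

**Lemma 1.** (Robbins and Siegmund, 1971) Let $v_k,\beta_k,\xi_k,\zeta_k$ be nonnegative and adapted, with $\mathbb E[v_{k+1}|\mathcal F_k]\le(1+\beta_k)v_k+\xi_k-\zeta_k$. Almost surely on $\{\sum(\beta_k+\xi_k)<\infty\}$, the sequence $v_k$ converges and $\sum\zeta_k<\infty$.

The next statement is the boundedness theorem of Teel et al. (2025), adapted to (1).

**Proposition 1.** Let $V:\mathbb R^n\to\mathbb R_{\ge0}$ be $C^1$ with bounded sublevel sets. Suppose that, whenever $V(x)$ is large enough,
$$\langle\nabla V(x),f\rangle\le0,\qquad 1+|f|^2\le CV(x)\qquad\forall f\in F(x).\tag{3}$$
If $\nabla V$ is globally Lipschitz then $F$ is P-stable.

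**Proof.** As in (Teel et al., 2025, Lemma 2), compose $V$ with a smooth nondecreasing function that is a positive constant on a long initial interval and is eventually the identity. Then (3) holds everywhere, and Taylor's formula gives $\mathbb E[V(x_{k+1})|\mathcal F_k]\le(1+Ch_{k+1}^2)V(x_k)$. Apply Lemma 1. ■

Call a random sequence *negligible* if it is the sum of an almost surely absolutely summable sequence and a local martingale difference sequence with almost surely summable conditional variances. Almost surely, a negligible sequence has a convergent sum and summable squares. Negligibility is preserved by addition, and by multiplication with a predictable, almost surely bounded sequence.

## 3. A FAMILY OF DRIVEN INTEGRATORS

Let $\mathbb T:=\mathbb R/2\pi\mathbb Z$, with normalized Lebesgue measure $\mu$.

**Assumption 1.** The number $\alpha\in(0,1)$ is irrational, $\psi\in C^1(\mathbb T^2)$, and $g:=\alpha\,\partial_1\psi+\partial_2\psi$ is $C^\infty$. □

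The state is $x=(w,z)\in\mathbb C^2\times\mathbb R=\mathbb R^5$, with $w=(r_1e^{\mathrm i\theta_1},r_2e^{\mathrm i\theta_2})$. The noise is split accordingly as $y=(y^w,y^z)$. Fix a smooth $\chi:\mathbb R^2\to[0,1]$ supported in $[1,6]^2$ and equal to $1$ on $[2,5]^2$. Define
$$Jw:=(\mathrm i\alpha w_1,\mathrm iw_2),\qquad \Psi(w):=\chi(r)\psi(\theta),\qquad G(w):=\chi(r)g(\theta),$$
and consider the smooth, globally Lipschitz vector field
$$F_\psi(w,z):=(Jw,\,-G(w)).\tag{4}$$

Since $G(w)=\langle\nabla\Psi(w),Jw\rangle$, the function $I(x):=z+\Psi(w)$ is a first integral. Hence
$$V(x):=|w|^2+\sqrt{1+I(x)^2}$$
satisfies every hypothesis of Proposition 1, except possibly the Lipschitz continuity of its gradient.

The regularity of $V$ is that of $\varphi:=\psi(\cdot,0)$, because
$$\widetilde\psi(a,t):=\psi(a+\alpha t,t)=\varphi(a)+\int_0^tg(a+\alpha s,s)\,ds\tag{5}$$
and the integral is smooth. Thus the distributional Hessian of $V$ is locally in $L^p$, or weak $L^p$, exactly when $\varphi''$ is. Likewise, $\nabla V$ is globally Lipschitz exactly when $\varphi''\in L^\infty$. Weak $L^2$, written $L^{2,\infty}$, consists of the functions $u$ with $\sup_{\lambda>0}\lambda^2\mu\{|u|>\lambda\}<\infty$. It is contained in $L^p(\mathbb T)$ for all $p<2$.

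**Theorem 1.** Under Assumption 1:

(a) if $\varphi''\in L^2$ then $F_\psi$ is D-stable;

(b) if $F_\psi$ is D-stable then $\varphi''\in L^{2,\infty}$;

(c) $F_\psi$ is P-stable if and only if $\varphi''\in L^\infty$.

Part (a) follows from Proposition 2 below, part (b) from Proposition 3, and part (c) from Propositions 1 and 4.

The next two examples show that both sides of the threshold occur. Let $\alpha:=\sum_{j\ge1}10^{-j!}$, $q_j:=10^{j!}$ and $p_j:=\lfloor q_j\alpha\rfloor$, so that $|q_j\alpha-p_j|\le2q_j^{-j}$. Let $P_j$ be trigonometric polynomials of degree at most $2^j$ with uniformly bounded coefficients, and put
$$\psi(\theta):=\sum_jq_j^{-2}P_j(q_j\theta_1-p_j\theta_2).$$
Then $\psi$ is $C^1$. The $j$th term of $g$ carries the factor $q_j\alpha-p_j$, so $g$ is smooth and Assumption 1 holds. Moreover, $\varphi''(a)=\sum_jP_j''(q_ja)$.

*Example 1.* With $P_j=-j^{-1}\cos$, we get $\varphi''(a)=\sum_jj^{-1}\cos(q_ja)\in L^2$. Its Fejér means at $0$ tend to $+\infty$, so $\varphi''$ is not bounded above. The system is D-stable but not P-stable.

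*Example 2.* The Fejér kernel $\Phi_n$ has mean one, takes values in $[0,n]$, and exceeds $n/2$ on a set of measure at least $1/(Cn)$. Let $P_j$ have mean zero and $P_j''=j2^{-j/2}(\Phi_{2^j}-1)$. Since $\|\Phi_n\|_p\le n^{1-1/p}$, we have $\varphi''\in L^p$ for all $p\in[1,2)$. Since $\varphi''(a)\ge j2^{-j/2}\Phi_{2^j}(q_ja)-C$ for every $j$, we have $\varphi''\notin L^{2,\infty}$. The system is not D-stable.

## 4. ALMOST SURE BOUNDEDNESS WITH A SQUARE INTEGRABLE HESSIAN

### 4.1 A martingale inequality

The following lemma bounds Taylor remainders by $L^2$ norms. It is essential that $s_k$ and $\gamma_k$ be deterministic.

**Lemma 2.** Let $X_k$ and $Y_k$ be real and adapted, with $X_0$ bounded and
$$\mathbb E[X_{k+1}|\mathcal F_k]=Y_k,\quad |Y_k-X_k|\le s_k,\quad\mathbb E[(X_{k+1}-Y_k)^2|\mathcal F_k]\le s_k,$$
where the $s_k$ are constants and $S:=\sum s_k<\infty$. Then, for nonnegative deterministic $\gamma_k\in L^2(\mathbb R)$,
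$$\sum_k\mathbb E\int_{Y_k}^{X_{k+1}}(X_{k+1}-a)\gamma_k(a)\,da\le2\big(\sqrt S+2S\big)^{1/2}\Big(\sum_ks_k\|\gamma_k\|_2^2\Big)^{1/2}.\tag{6}$$
Each oriented integral on the left is nonnegative.

**Proof.** Let primes denote an independent copy of the whole process, and define
$$d_k:=\mathbb E|X_{k+1}-X_{k+1}'|-\mathbb E|Y_k-Y_k'|.$$
Jensen's inequality gives $d_k\ge0$. Telescoping gives
$$\sum_{k<n}d_k\le\mathbb E|X_n-X_n'|-\mathbb E|X_0-X_0'|+2S\le2\,\mathbb E|X_n-X_0|+2S\le2\sqrt S+4S.\tag{7}$$

Fix $k$. Using a regular conditional distribution, define the random function
$$\ell(a):=\mathbf 1(a\ge Y_k)\,\mathbb E[(X_{k+1}-a)^+|\mathcal F_k].$$
It is nonincreasing on $[Y_k,\infty)$ and its integral is at most $s_k/2$. Also,
$$2\ell(a)\le\mathbb E\big[|X_{k+1}-a|\,\big|\,\mathcal F_k\big]-|Y_k-a|.$$
This is an equality for $a\ge Y_k$, and is Jensen's inequality otherwise.

If $Y_k\le Y_k'$ then $\ell\le\ell(Y_k')$ on the support of the copy $\ell'$, so $\int\ell\ell'\le s_k\ell(Y_k')/2$. By symmetry,
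$$\|\mathbb E\ell\|_2^2=\mathbb E\int\ell\ell'\le s_k\,\mathbb E\,\ell(Y_k')\le\frac{s_k}2\Big(\mathbb E|X_{k+1}-Y_k'|-\mathbb E|Y_k-Y_k'|\Big)\le\frac{s_kd_k}2,$$
where the last step is again Jensen's inequality.

The event $\{X_{k+1}\ge Y_k\}$ contributes $\int\gamma_k\,\mathbb E\ell\le\|\gamma_k\|_2(s_kd_k/2)^{1/2}$ to the $k$th term of (6). By reflection, the same bound holds for its complement. The Cauchy–Schwarz inequality and (7) finish the proof. ■

### 4.2 Boundedness

For use in Section 6, we allow damping:
$$F(x):=\big(Jw-\kappa(x)w,\ -G(w)-\eta(z)\big).\tag{8}$$
Here $\kappa$ and $\eta$ are continuous, $0\le\kappa\le1$, $|\eta|\le1$, and $z\eta(z)\ge0$.

**Proposition 2.** If Assumption 1 holds and $\varphi''\in L^2$ then (8) is D-stable.

**Proof.** Consider a stochastic approximation with deterministic step sizes. Let $\tau_k:=h_1+\dots+h_k$ and $(\alpha_1,\alpha_2):=(\alpha,1)$.

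*The radii.* For $j=1,2$,
$$\Delta|w_{j,k}|^2=-2h_{k+1}\kappa(x_k)|w_{j,k}|^2+2h_{k+1}\operatorname{Re}(\overline w_{j,k}\,y^w_{j,k+1})+|\Delta w_{j,k}|^2.$$
The last term has conditional mean at most $h_{k+1}^2(2|w_{j,k}|^2+\sigma^2)$. By Lemma 1, $|w_{j,k}|$ converges and the first term is summable. Hence $\Delta|w_{j,k}|^2$ is negligible. Let $\chi_k$ be the value of $\chi$ at the radii of $w_k$. Since $\chi$ is a smooth function of the squared radii, $\Delta\chi_k$ is negligible too.

*The angles.* Fix $m\ge0$ and let $\Theta_m$ be the pair of principal arguments of $w_m$, with $\operatorname{Arg}0:=0$. For $k\ge m$, define $\Theta_{k+1}\in\mathbb R^2$ by
$$\Delta\Theta_{j,k}:=\begin{cases}\operatorname{Arg}(w_{j,k+1}/w_{j,k})&\text{if }\min\{|w_{1,k}|,|w_{2,k}|\}\ge1/2,\\ \alpha_jh_{k+1}&\text{otherwise.}\end{cases}$$
In the first case, $v:=\Delta w_{j,k}/w_{j,k}$ satisfies $\mathbb E[\operatorname{Im}v|\mathcal F_k]=\alpha_jh_{k+1}$ and $\mathbb E[|v|^2|\mathcal F_k]\le(2+4\sigma^2)h_{k+1}^2$. For all $v\in\mathbb C$,
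$$|\operatorname{Arg}(1+v)|\le C|v|,\qquad|\operatorname{Arg}(1+v)-\operatorname{Im}v|\le C|v|^2.$$
Consequently, each of
$$X_k:=\Theta_{1,k}-\alpha\Theta_{2,k},\qquad Z_k:=\Theta_{2,k}-\tau_k$$
satisfies the hypotheses of Lemma 2 from time $m$ on, with $s_k=Ch_{k+1}^2$. In particular, their increments are negligible and they are almost surely bounded.

*The increments of $\psi$.* We have $\psi(\Theta_k)=\widetilde\psi(X_k,\Theta_{2,k})$. For the step from $k$ to $k+1$, use (5) to write
$$\widetilde\psi(a,t)=\varphi_k(a)+R_k(a,t),\qquad\varphi_k:=\widetilde\psi(\cdot,\tau_k),\qquad R_k(a,t):=\int_{\tau_k}^tg(a+\alpha s,s)\,ds.$$
The first and second derivatives of $R_k$ are bounded by $C(1+|t-\tau_k|)$. Since $Z_k$ is bounded and $\Delta\Theta_{2,k}=h_{k+1}+\Delta Z_k$, Taylor's formula shows that the increment of $R_k$ is $h_{k+1}g(\Theta_k)$ plus a negligible term.

Each $\varphi_k$ is deterministic, and is a translate of $\widetilde\psi(\cdot,t)$ with $t=\tau_k\bmod2\pi$. By (5), $\|\varphi_k'\|_\infty$ and $\|\varphi_k''\|_{L^2(\mathbb T)}$ are therefore bounded uniformly in $k$. With $Y_k:=\mathbb E[X_{k+1}|\mathcal F_k]$,
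$$\varphi_k(X_{k+1})-\varphi_k(X_k)=O(h_{k+1}^2)+\varphi_k'(Y_k)(X_{k+1}-Y_k)+\int_{Y_k}^{X_{k+1}}(X_{k+1}-a)\varphi_k''(a)\,da.$$
Apply Lemma 2 with $\gamma_k=|\varphi_k''|\mathbf 1_{[-n,n]}$, for each positive integer $n$. Since $X_k$ and $Y_k$ are almost surely bounded, the integrals are almost surely absolutely summable. Thus $\Delta\psi(\Theta_k)-h_{k+1}g(\Theta_k)$ is negligible.

*The integrator.* By the discrete product rule, $\Delta(\chi_k\psi(\Theta_k))-h_{k+1}\chi_kg(\Theta_k)$ is negligible. So, almost surely and for every $m$, the series $\sum_{k\ge m}h_{k+1}\chi_kg(\Theta_k)$ has bounded partial sums. If both limiting radii exceed $1/2$ then, for some $m$, its terms are exactly $h_{k+1}G(w_k)$. Otherwise $G(w_k)=0$ eventually. In either case,
$$A_k:=\sum_{l<k}h_{l+1}\big(y^z_{l+1}-G(w_l)\big)$$
satisfies $A:=\sup_k|A_k|<\infty$ almost surely.

Finally, $\Delta(z_k-A_k)=-h_{k+1}\eta(z_k)$, and $z_k$ has the sign of $z_k-A_k$ whenever $|z_k-A_k|>A$. By induction, $|z_k-A_k|\le\max\{|z_0|,A+\sup_lh_l\}$ for all $k$. ■

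## 5. UNBOUNDED STOCHASTIC APPROXIMATIONS

This section concerns the undamped field (4). The symmetry $(\psi,z)\mapsto(-\psi,-z)$ allows us to change the sign of $\varphi$. Both constructions start at $w_0=(7/2,7/2)$ and use the set $\mathcal W:=\{w:r\in[3,4]^2\}$.

The functions $\Psi$ and $G$ are Lipschitz, $\Psi(e^{hJ}w)-\Psi(w)=\int_0^hG(e^{tJ}w)\,dt$, and $|e^{hJ}w-w-hJw|\le h^2|w|$. Hence one step of size $h$ with noise $y$ gives
$$I(x^+)-I(x)=\Psi(\widetilde w+hy^w)-\Psi(\widetilde w)+hy^z+O(h^2|w|),\tag{9}$$
where $\widetilde w$ may be taken to be either $w+hJw$ or $e^{hJ}w$.

### 5.1 Deterministic step sizes

Let $L$ be a Lipschitz constant of $\varphi$. For $\delta\in(0,1]$, define
$$\Gamma_\delta(a):=\frac{\varphi(a+\delta)+\varphi(a-\delta)-2\varphi(a)}{2\delta^2}.$$
This function has mean zero and satisfies $|\Gamma_\delta|\le L/\delta$. Let $u_1,u_2,\dots$ be independent uniform signs.

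**Lemma 3.** Suppose $\varphi''\notin L^{2,\infty}$. After possibly changing the sign of $\varphi$, the following holds for each $\varepsilon\in(0,1)$. There are deterministic $\delta_i>0$ and $a_i\in\mathbb T$ with $\sum\delta_i^2\le\varepsilon$, and $\{0,1\}$-valued functions $e_i$ of $(u_1,\dots,u_{i-1})$, such that $M_i:=\sum_{l\le i}e_lu_l\delta_l$ satisfies
$$\sum_ie_i\delta_i^2\,\Gamma_{\delta_i}(M_{i-1}+a_i)=+\infty\quad\text{almost surely.}\tag{10}$$

**Proof.** We may take some of the $a_i$ to be uniform random variables, independent of each other and of the signs, and let $e_i$ depend on them. Fubini's theorem then provides deterministic values for which (10) holds.

Suppose first that $B:=\sup_\delta\|\Gamma_\delta\|_1$ is infinite. By repeating small values of $\delta$, choose $\delta_i$ with $\sum\delta_i^2\le\varepsilon$ and $\sum\delta_i^2\|\Gamma_{\delta_i}\|_1=\infty$. Take every $a_i$ uniform, and let $e_i=1$ exactly when $\Gamma_{\delta_i}(M_{i-1}+a_i)>0$. The terms of (10) are independent, lie in $[0,L]$, and have means $\delta_i^2\|\Gamma_{\delta_i}\|_1/2$. So (10) holds.

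Now suppose $B<\infty$. If the $\Gamma_\delta$ were bounded in $L^{2,\infty}$, they would be bounded in $L^{3/2}$ and would satisfy $\int_E|\Gamma_\delta|\,d\mu\le C\mu(E)^{1/2}$ for all measurable $E$. Their weak limit $\varphi''/2$ would inherit this inequality, and so would lie in $L^{2,\infty}$. Hence, up to a change of sign, there is a sequence of pairs $(\delta,\lambda)$ along which
$$\lambda\sqrt\nu\to\infty,\qquad\text{where }\nu:=\mu\{\Gamma_\delta>\lambda\}.$$
Since $\lambda\nu\le B$ and $\lambda\le L/\delta$, we also have $\nu\to0$ and $\sqrt\nu/\delta\to\infty$.

*A random walk estimate.* Let $N\ge4$ and let $Q\subset\{1,\dots,N\}$ have $b\ge1$ elements. Let $H$ count the visits to $Q$, before time $N^2$, of a simple random walk started at $0$. The local central limit theorem gives $\mathbb EH\ge bN/C$. It also bounds the expected count by $CbN$ from every starting point, so the Markov property gives $\mathbb EH^2\le2(CbN)^2$. By the Paley–Zygmund and Markov inequalities, there is an absolute integer $K$ with
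$$\mathbb P(bN/K\le H\le KbN)\ge1/K.\tag{11}$$

*One round.* Given $\rho>0$, go far enough along the sequence of pairs that, with $N:=\lceil\rho/\delta\rceil$,
$$\delta\le\rho,\qquad\nu\le1/4,\qquad N\sqrt\nu\ge2,\qquad\rho^2\lambda\sqrt\nu\ge2K.$$
Put $n:=\lceil\nu^{-1/2}\rceil$ and $b:=\lceil N\sqrt\nu/2\rceil$. Then $n\nu\le1$ and $nb\le2N$.

For independent uniform $c_1,\dots,c_n\in\mathbb T$, a given integer $l$ satisfies $\max_t\Gamma_\delta(l\delta+c_t)>\lambda$ with probability $1-(1-\nu)^n\ge\sqrt\nu/2$. We can therefore fix $c_1,\dots,c_n$ and a set $Q\subset\{1,\dots,N\}$ of $b$ integers that all have this property.

A round consists of $(2+4K)N^2$ consecutive indices, each with $\delta_i=\delta$. It adds at most $(8+16K)\rho^2$ to $\sum\delta_i^2$. At odd positions in the round, $a_i$ is a fresh uniform variable. At even positions, $a_i$ cycles through $c_1,\dots,c_n$.

Suppose that $M$ starts the round at $0$. When $M=l\delta$, choose $e_i$ as follows:

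- if $l\notin Q$, move at the next odd position;
- if $l\in Q$, move at the next even position with $\Gamma_\delta(l\delta+a_i)>\lambda$.

A move takes at most $2$ indices in the first case and at most $2n$ in the second. The successive values of $l$, continued independently after the round ends, form a simple random walk. On the event in (11), its first $N^2$ moves take at most $2N^2+2nKbN\le(2+4K)N^2$ indices, so they fit in the round. On that event, the even positions contribute at least
$$\frac{bN}K\lambda\delta^2\ge\frac{\rho^2\lambda\sqrt\nu}{2K}\ge1$$
to (10).

*Concatenation.* We proceed in stages. At the start of stage $j$, the variable $M$ lies in a deterministic finite set. For each $v$ in that set, schedule one round with $c_t-v$ in place of $c_t$ and $M-v$ in place of $M$. Put $e_i=0$ throughout this round unless $M$ began the stage at $v$. Choose $\rho$ so small that the whole stage adds at most $\varepsilon2^{-j}$ to $\sum\delta_i^2$.

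All contributions of even positions are nonnegative. In each stage they total at least $1$ with conditional probability at least $1/K$, so their sum is almost surely infinite. The absolute contributions of odd positions have total expectation at most $B\varepsilon$. This proves (10). ■

**Proposition 3.** If Assumption 1 holds and $\varphi''\notin L^{2,\infty}$ then $F_\psi$ has a stochastic approximation, with deterministic step sizes and bounded noise, for which $|z_k|\to\infty$ almost surely.

**Proof.** Apply Lemma 3 with a small $\varepsilon$. We alternate blocks of noise-free steps with single noisy steps. The $i$th noisy step has size $\delta_i$, and its only nonzero noise component is
$$y_1^w:=\mathrm i\,e_iu_i\frac{\tan\delta_i}{\delta_i}(1+\mathrm i\alpha\delta_i)w_1,$$
where $w_1$ is the current value. This has conditional mean zero, and gives
$$w_1^+=(1+\mathrm i\alpha\delta_i)(1+\mathrm ie_iu_i\tan\delta_i)w_1.$$
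The angles of $w_k$ are therefore $\beta_k+(M,0)$, where $M$ is the current value of the walk and
$$\beta_k:=\sum_{l\le k}(\arctan\alpha h_l,\ \arctan h_l)$$
is deterministic.

A block of $m$ steps of size $T/m$ adds $T^2/m$ to $\sum h_k^2$. It adds to $\beta$ a vector that tends to $T(\alpha,1)$ as $m\to\infty$. The set $\{T(\alpha,1):T\ge1\}$ is dense in $\mathbb T^2$. So we can choose the block before the $i$th noisy step such that $T\ge1$, $T^2/m\le\varepsilon2^{-i}$, and $\beta$ is within $2^{-i}$ of $(a_i,0)$ just after that noisy step.

Then $\sum h_k=\infty$ and $\sum h_k^2\le2\varepsilon$. Each step multiplies the radii by factors in $[1,1+Ch^2]$. For small $\varepsilon$, the process $w_k$ thus stays in $\mathcal W$ and the noise is bounded.

By (9) with $\widetilde w=w+hJw$, up to summable errors $I$ changes only at noisy steps, and the $i$th change is $\varphi(M_i+a_i)-\varphi(M_{i-1}+a_i)$. This equals the $i$th term of (10) plus a martingale difference bounded by $L\delta_i$. Hence $I(x_k)\to\infty$ almost surely. Since $\Psi$ is bounded, $z_k\to\infty$. ■

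### 5.2 Predictable step sizes

A deterministic schedule must serve all possible positions of the process at once. A predictable one can wait for a favorable phase before each large step.

**Proposition 4.** Suppose Assumption 1 holds and the distribution $\varphi''$ is not bounded above. Let the $y_k$ be independent standard Gaussian vectors in $\mathbb R^5$, and let $\varepsilon\in(0,1)$. Then there are a deterministic sequence $\bar h_k>0$ with $\sum\bar h_k=\infty$ and $\sum\bar h_k^2<\infty$, constants $\varepsilon_k\in[0,\varepsilon]$ tending to $0$, and step sizes $h_k$ depending only on $w_0,\dots,w_{k-1}$, such that
$$\bar h_k\le h_k\le(1+\varepsilon_k)\bar h_k\tag{12}$$
and the resulting stochastic approximation of $F_\psi$ satisfies $\mathbb P(z_k\to+\infty)\ge1-\varepsilon$.

**Proof.** Define
$$D_h(w):=h^{-2}\big(\mathbb E\Psi(w+hy^w)-\Psi(w)\big).$$
Since $\Psi$ is $C^1$ with compact support,
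$$\sup_wh^2|D_h(w)|=o(h)\qquad\text{as }h\to0.\tag{13}$$

We claim that, for each $R$ and all small enough $h$, every torus $\{r=\text{const}\}$ in $\mathcal W$ contains a point where $D_h\ge R$.

To see this, let $\psi^*$ be the convolution of $\psi$ with a smooth probability density on $\mathbb T^2$, and define $D_h^*$ from $\chi\psi^*$. The Gaussian law is rotation invariant, so $D_h^*$ is an average of $D_h$ over each torus. Uniformly on $\mathcal W$, as $h\to0$,
$$D_h^*\to\tfrac12\big(r_1^{-2}\partial_1^2\psi^*+r_2^{-2}\partial_2^2\psi^*\big).$$
The identity $\partial_2^2\psi=\alpha^2\partial_1^2\psi+(\partial_2-\alpha\partial_1)g$ gives $\partial_2^2\psi^*\ge\alpha^2\partial_1^2\psi^*-C$, with $C$ independent of the density. By (5), $\partial_1^2\psi$ is not bounded above, so the density can be chosen to make $\max\partial_1^2\psi^*$ arbitrarily large. This proves the claim.

Fix a small $S>0$. Using the claim and repeating values, choose $\delta_j,R_j>0$ with $\sum\delta_j^2\le S$ and $\sum R_j\delta_j^2=\infty$, such that $D_{\delta_j}\ge R_j+2$ somewhere on every torus in $\mathcal W$. The rotation is minimal and $D_{\delta_j}$ is uniformly continuous. So there is $U_j\ge1$ such that, for each $w\in\mathcal W$, every interval of length $U_j$ contains a $t$ with
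$$D_{\delta_j}(e^{(t+\delta_j)J}w)\ge R_j+1.\tag{14}$$

Let $T_j:=jU_j/\varepsilon$. If block $j$ starts at $w\in\mathcal W$, let $t_j$ be the least $t\in[T_j,T_j+U_j]$ satisfying (14). Otherwise let $t_j:=T_j$. The block consists of $m_j$ steps of size $t_j/m_j$, followed by one step of size $\delta_j$. Define $\bar h$ in the same way, with $T_j$ in place of $t_j$. Then (12) holds with $\varepsilon_k=\varepsilon/j$ in block $j$.

Choose the deterministic integer $m_j$ so large that, for all $t_j\in[T_j,T_j+U_j]$:

1. $t_j^2/m_j\le\delta_j^2$;
2. $m_jh^2\sup_w|D_h(w)|\le2^{-j}$ for $h=t_j/m_j$;
3. if the block starts at $w\in\mathcal W$ and $t_j$ satisfies (14) then, with probability at least $1-2^{-j}$, the point $w'$ reached after $m_j$ steps satisfies $D_{\delta_j}(e^{\delta_jJ}w')\ge R_j$.

Item 2 is possible by (13). Item 3 is possible because the recursion for $w$ is linear, and $\mathbb E|w'-e^{t_jJ}w|^2\to0$ as $m_j\to\infty$, uniformly in $w$ and $t_j$.

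By item 1, $\sum h_k^2\le2S$ on every sample path. For each component, $w_{j,k}/\prod_{l\le k}(1+\mathrm i\alpha_jh_l)$ is a martingale with total variance at most $4S$, and the product has modulus in $[1,e^S]$. For small $S$, Doob's inequality shows that $w_k\in\mathcal W$ for all $k$ with probability at least $1-\varepsilon$.

Work on this event. By (9), the series with terms
$$\Delta I(x_k)-h_{k+1}^2D_{h_{k+1}}(e^{h_{k+1}J}w_k)$$
converges almost surely. By item 2, the subtracted terms are summable over the first $m_j$ steps of all blocks. By item 3 and the Borel–Cantelli lemma, the subtracted term at the last step of block $j$ is at least $R_j\delta_j^2$ for all large $j$. Hence $I(x_k)\to+\infty$, and so $z_k\to+\infty$. ■

A distribution bounded both above and below is in $L^\infty$. Propositions 1 and 4, with the sign symmetry, therefore prove Theorem 1(c).

## 6. CONVERGENCE AND DIVERGENCE UNDER GLOBAL ASYMPTOTIC STABILITY

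Weak damping turns Example 1 into a system whose global attractor is a single point.

**Theorem 2.** For each $\varepsilon\in(0,1)$ there is a $C^\infty$, globally Lipschitz $F:\mathbb R^5\to\mathbb R^5$ with the following properties.

(a) The origin is globally asymptotically stable and locally exponentially stable for $\dot x=F(x)$.

(b) Every stochastic approximation (1)–(2) of $F$ with deterministic step sizes converges to the origin almost surely.

(c) For independent standard Gaussian noise, there are an initial condition and predictable step sizes for which $\mathbb P(|x_k|\to\infty)\ge1-\varepsilon$. These step sizes satisfy (12), with $\bar h_k$ and $\varepsilon_k$ as in Proposition 4.

**Proof.** Take $\psi$ from Example 1. Let $(w_k,z_k^0)$ be the approximation of $F_\psi$ given by Proposition 4 with $\varepsilon/2$. By Egorov's theorem, there are an event $E$ with $\mathbb P(E)\ge1-\varepsilon$ and constants $b_k\to\infty$ such that $z_k^0\ge b_k$ on $E$ for all $k$. Increasing the initial value of $z^0$ shifts all $z_k^0$ equally, so we may assume $b_k\ge3$.

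Choose a smooth, globally Lipschitz $\eta$ with $|\eta|\le1$, $\eta'(0)>0$, $z\eta(z)>0$ for $z\ne0$, and
$$\sum_k2\bar h_{k+1}\sup_{z\ge b_k-1}\eta(z)\le1.\tag{15}$$
Because $b_k\to\infty$, it suffices that $\eta$ be small and decay fast enough. Let $\kappa_0:\mathbb R\to[0,1]$ be smooth and positive exactly on $(-1,1)$. Define $F$ by (8) with $\kappa(x):=\kappa_0(z)/(1+|w|^2)$. This field is smooth and globally Lipschitz.

For (a), the linearization at the origin is Hurwitz. Along solutions, $|w|$ is nonincreasing, and $\dot I=-\eta(z)$ wherever $|z|\ge1$. Since $I-z$ is bounded, all solutions are bounded. On the omega-limit set of a solution, $|w|$ is constant. If this constant were positive, then $|z|\ge1$ on that set. Along a solution in the set, $\dot I$ would then have one sign and stay away from zero, which is impossible. Thus $w\to0$. Eventually $G(w)=0$ and $\dot z=-\eta(z)$, so $z\to0$.

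For (b), Proposition 2 gives almost sure boundedness. By (Teel et al., 2025, Corollary 1), almost surely bounded approximations satisfying (2) with deterministic step sizes converge almost surely to the chain recurrent part of the global attractor. By (a), this set is $\{0\}$.

For (c), run the approximation of $F$ with the initial condition, noise and step size rule of $(w_k,z_k^0)$. We show by induction that, on $E$, its $w$-component is unchanged and $z_k\ge b_k-1$. If this holds up to time $k$, then $z_k\ge2$, so $\kappa(x_k)=0$ and $w_{k+1}$ is unchanged. By (12) and (15),
$$z_{k+1}=z_{k+1}^0-\sum_{l\le k}h_{l+1}\eta(z_l)\ge b_{k+1}-1.$$
Hence $z_k\to\infty$ on $E$. ■

The predictable factors in (c) can be moved from the step sizes into the right-hand side of an inclusion.

**Corollary 1.** Let $F$ be as in Theorem 2.

(a) $F$ is D-stable, but admits no function $V$ satisfying the hypotheses of Proposition 1.

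(b) The mapping $\widetilde F(x):=[1,1+\varepsilon]F(x)$ satisfies the basic conditions and has the same oriented orbits as $F$, but is not D-stable.

(c) There is no class $\mathcal V$ of functions on $\mathbb R^5$ such that a mapping satisfying the basic conditions is D-stable exactly when some $V\in\mathcal V$ is nonincreasing along all of its solutions.

**Proof.** By Theorem 2, $F$ is D-stable and not P-stable. With Proposition 1, this gives (a).

For (b), solutions of $\dot x\in\widetilde F(x)$ are time changes of solutions of $\dot x=F(x)$. With $c_k:=h_{k+1}/\bar h_{k+1}$, the process in Theorem 2(c) satisfies
$$x_{k+1}-x_k=\bar h_{k+1}\big(c_kF(x_k)+c_ky_{k+1}\big).$$
Here $c_kF(x_k)\in\widetilde F(x_k)$, and the noise $c_ky_{k+1}$ satisfies (2). This is a stochastic approximation of $\widetilde F$ with deterministic step sizes that is unbounded with positive probability.

Part (c) follows because the same functions are nonincreasing along the solutions of $F$ and of $\widetilde F$. ■
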